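# Semantic Loss and MPE Cost Have the Same Approximation Threshold over Every Finite Constraint Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic neurosymbolic classifiers predict by optimization and are trained by counting. Exact complexity separates the two tasks: on a class hierarchy, a most probable explanation (MPE) is found by a minimum cut, whereas the probability of satisfying the hierarchy is #P-hard. We show that the separation disappears when the negative logarithms of both quantities are approximated in ratio. For every finite language of hard or soft constraints, with arbitrary input probabilities, the semantic loss and the MPE cost have the same approximation threshold for randomized polynomial-time algorithms. The proof reduces the loss to a single MPE instance made of overlapping copies of the input theory. As a result, the loss has a randomized approximation scheme on all hierarchies. It has a $(2+\varepsilon)$-approximation on all hierarchy-and-exclusion graphs, where the factor 2 is optimal if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The exponent of the running time depends on $\varepsilon$.

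**Keywords:** Neurosymbolic AI, Semantic loss, Approximation algorithms, Free energy

## 1 Introduction

In informed classification, a neural network outputs independent probabilities $p$ for the labels, and a theory $\kappa$ says which combinations of labels are valid. Prediction asks for the most probable valid combination (`MPE`). Training commonly uses the **semantic loss** $-\log\mathcal P(\kappa\mid p)$ [1], which requires the total probability of the valid combinations (`PQE`).

Ledaguenel, Hudelot and Khouadjia [2] mapped the exact complexity of these problems. Their map shows a gap between optimization and counting. Hierarchies on directed acyclic graphs are `MPE`-tractable and `PQE`-intractable, and the hierarchy-and-exclusion graphs of Deng et al. [3] are intractable for both. They ask for a better understanding of this gap and of what approximation can recover.

Training uses the logarithm of the probability, so we ask for a relative approximation of the loss itself. The corresponding optimization quantity is the **MPE cost**, the negative log-probability of the best valid state. Its approximability is the subject of a large literature that includes minimum cut, vertex cover and metric labeling. In statistical physics, the two quantities are the free energy and the ground-state energy.

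On a given instance, one quantity says little about the other. With $n$ fair Boolean variables and no constraint, the loss is $0$ and the MPE cost is $n\log 2$. We prove that over a whole constraint language they are nevertheless equally hard to approximate. The equivalence needs no complexity assumption, and it also covers languages whose optimal ratio is unknown.

Section 2 fixes notation and Section 3 defines approximation thresholds. Section 4 describes the reduction and states the main theorems. Section 5 applies them to common types of knowledge. Section 6 proves the correctness of the reduction, Section 7 discusses related work, and Section 8 concludes.

The contributions are a polynomial-size reduction from the semantic loss to one `MPE` instance over the same finite language (Theorem 1), the equality of the two approximation thresholds (Theorem 2), and the resulting ratios for hierarchies, exclusions and soft rules.

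## 2 Preliminaries

### 2.1 Knowledge representation

Let $D$ be a finite domain of size $d\ge2$. A **constraint language** $\Gamma$ is a finite set of cost functions $D^r\to\mathbb Q_{\ge0}\cup\{\infty\}$, with arities $1\le r\le k$. A **theory** $\kappa$ on $n$ variables is a list of constraints, with repetitions allowed. Each constraint applies a function of $\Gamma$ to a tuple of variables.

The **energy** $f(y)$ of a state $y\in D^n$ is the sum of the costs of all constraints. As in [2], theories are assumed **satisfiable**, meaning that some state has finite energy.

Propositional knowledge is the case $D=\{0,1\}$ with costs in $\{0,\infty\}$. Hierarchies (`H`) use the clause $Y_u\lor\neg Y_v$. Hierarchy-and-exclusion graphs (`Hex`) also use $\neg Y_u\lor\neg Y_v$. Finite positive costs express soft rules.

### 2.2 Probabilistic reasoning

Each variable $v$ has a strictly positive rational distribution $p_v$ on $D$, given as part of the input. Write $p(y)=\prod_vp_v(y_v)$. The **semantic loss** and the **MPE cost** are
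$$
L(\kappa,p)=-\log\sum_y p(y)e^{-f(y)},\qquad M(\kappa,p)=-\log\max_y p(y)e^{-f(y)} .
$$
Logarithms are natural. For a distribution $\nu$ on states, let
$$F_p(\nu)=\mathrm{KL}(\nu\|p)+\mathbb E_\nu f.$$
The Gibbs variational principle states that $L(\kappa,p)=\min_\nu F_p(\nu)$. The minimizer is the **Gibbs distribution**, which is proportional to $pe^{-f}$.

## 3 Approximate scalability

**Definition 1.** A **$\rho$-estimator** for $X\in\{L,M\}$ over $\Gamma$ is a randomized polynomial-time algorithm that, on every instance, returns a number in $[X,\rho X]$ with probability at least $2/3$. The **threshold** $\rho_X(\Gamma)$ is the infimum of the constants $\rho$ for which such an algorithm exists. It is $\infty$ if there is none.

The success probability can be amplified by taking medians. Threshold 1 means that there is a randomized polynomial-time approximation scheme.

*Remark.* Estimating $L$ within a factor $1+\varepsilon$ locates the probability $\mathcal P=e^{-L}$ between two powers $\mathcal P^{1\pm\varepsilon}$. When $\mathcal P$ is small, this is weaker than a relative approximation of $\mathcal P$.

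## 4 Unrolling

The loss is exactly the value of a game in which one fixes the variables one at a time and pays random prices [4]. That game has $n$ rounds, so its scenario tree is exponentially large. Revealing all prices at once gives a single `MPE` problem but the wrong value. For two fair bits constrained to be equal, it gives $2\log2-1$ instead of $\log2$.

We use a game with a constant number of rounds. In each round the player proposes values for many variables, and most of the proposals are then discarded at random. Since the player does not know which proposals will count, coordinating them brings little advantage.

The parameters $m,\sigma,\alpha,\Lambda,\beta,\eta,T$ below depend only on $\varepsilon,k,d$. They are fixed in Section 6.2.

**Resampling.** For each $v$, draw $m$ independent values from $p_v$ and set
$$\hat p_v=\sigma p_v+(1-\sigma)\cdot(\text{empirical distribution of the draws}).$$
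A value is **common** for $v$ if it was drawn, and **rare** otherwise.

**Defaults and regrets.** Let $g=(g_b)_{b\in D}$ consist of independent exponential variables of mean one. For a variable $v$, the vector $g$ determines a **default** value $a$ and nonnegative **regrets** $c(b)$:
$$
a=\arg\min_b \frac{g_b}{\hat p_v(b)},\qquad c(b)=\log\frac{g_b}{\hat p_v(b)}-\log\frac{g_a}{\hat p_v(a)} .
$$

**The game.** All variables start free. Each round $t=1,\dots,T$ has three steps.

1. Each free variable is **offered** independently with probability $\beta$, together with a fresh vector $g$.
2. The player **proposes** a value for every offered variable. The proposals and the committed values must jointly extend to a state of finite energy.
3. Each proposal is **committed** independently with probability $\eta$. The other proposals are discarded, and their variables remain free.

In round $T+1$, all free variables are offered and all proposals are committed.

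A proposal $b\ne a$ is a **change**. It is **mild** if $t\le T$ and both $a$ and $b$ are common, and **harsh** otherwise. Committing the default is free. Committing a mild change has price $c(b)+\alpha$, and committing a harsh change has price $c(b)+\Lambda$. The cost of a play is the sum of its prices plus the energy of the final state. Let $G(\hat p)$ be the minimum expected cost.

**The forest.** Sample $N$ independent trees, each with its own $\hat p$. A node at level $t$ carries the offers and vectors of round $t$. If $t\le T$, it has $N$ children, each with an independent choice of which offers are committed.

Every node gets a copy of the $n$ variables. A child shares with its parent exactly the variables committed so far on its branch. An assignment is **admissible** if the copy at every node has finite energy. It then defines a play along each branch. Let $\mathrm{OPT}$ be the minimum, over admissible assignments, of the average cost of these plays. Prices are unary costs, so this is an `MPE` problem over copies of $\kappa$.

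**Theorem 1.** *Fix a finite language $\Gamma$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that maps a satisfiable $\Gamma$-theory $\kappa$ and probabilities $p$ to a satisfiable $\Gamma$-theory $\tilde\kappa$, probabilities $\tilde p$ and an integer $W$. The theory $\tilde\kappa$ consists of overlapping copies of $\kappa$, and with probability at least $0.9$,*
$$
\left|\frac{M(\tilde\kappa,\tilde p)}{W}-L(\kappa,p)\right|\le\varepsilon\,\big(L(\kappa,p)+1\big).
$$

*Proof outline.* Resampling nearly preserves the loss. A player who samples from the Gibbs distribution pays about the loss, and an entropy argument shows that no player pays much less. Polynomial branching suffices for the forest to approximate the game. The complete proof is in Section 6. ∎

**Theorem 2.** *For every finite language $\Gamma$,*
$$\rho_L(\Gamma)=\rho_M(\Gamma).$$
*More generally, suppose that one of the two quantities has an estimator with nondecreasing ratio $\rho(s)$ on inputs of size $s$. Then, for every fixed $\varepsilon>0$, the other has an estimator with ratio $(1+\varepsilon)\rho(s^{O(1)})$.*

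*Proof.* It suffices to lose a factor $1+O(\varepsilon)$, for $\varepsilon\le0.1$.

*From $M$ to $L$.* Draw $y\sim p$, and let each constraint fail independently with probability $1-e^{-u}$, where $u$ is its cost at $y$. Then $1-e^{-L}$ is the probability that some constraint fails. Since arities are bounded, we can compute the probability of each failure and sample conditionally on it. The union estimator of Karp, Luby and Madras [5] therefore approximates $1-e^{-L}$ with relative error $\varepsilon$ in polynomial time.

If this estimate is below $1/2$, it gives $L$ with relative error $O(\varepsilon)$. Otherwise $L\ge1/3$, and Theorem 1 gives $M(\tilde\kappa,\tilde p)/W\in(1\pm4\varepsilon)L$. Run the estimator for $M$ on $(\tilde\kappa,\tilde p)$ and divide its output by $(1-4\varepsilon)W$.

*From $L$ to $M$.* If $M<\log2$, the optimal state gives each variable its most likely value. By evaluating that state, we either obtain $M$ or may assume $M\ge1/2$.

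Let $\lambda=\lceil2n\log d/\varepsilon\rceil$. Repeat every constraint $\lambda$ times, replace $p_v$ by the distribution proportional to $p_v^\lambda$, and call the resulting loss $L'$. The number $Z=-\sum_v\log\sum_bp_v(b)^\lambda$ is known and nonnegative, and
$$
L'+Z=-\log\sum_y\big(p(y)e^{-f(y)}\big)^\lambda\in[\lambda M-n\log d,\ \lambda M]\subseteq[(1-\varepsilon)\lambda M,\ \lambda M].
$$
Estimate $L'$, add $Z$, and divide by $(1-\varepsilon)\lambda$. ∎

## 5 An approximation map

Theorem 2 turns known results on optimization into results on the loss. In this section, (U) denotes the hypothesis that the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Knowledge | Ratio for the semantic loss | Lower bound on the threshold |
|---|---|---|
| Hierarchies (`H`) | $1+\varepsilon$ | $1$ |
| `Hex`, and all 2-CNF | $2+\varepsilon$ | $2$ under (U) |
| Exclusions among at most $k$ labels | $k+\varepsilon$ | $k$ under (U) |
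| Soft agreement, two values | $1+\varepsilon$ | $1$ |
| Soft agreement, $d$ values | $2+\varepsilon$ | not determined here |
| Soft clauses with two literals | $O(\sqrt{\log s})$ on inputs of size $s$ | not determined here |

None of these results restricts the degrees, the treewidth or the input probabilities.

### 5.1 Hierarchical constraints

**Corollary 3.** *The semantic loss of hierarchies has a randomized polynomial-time approximation scheme.*

*Proof.* `MPE` for implications is the maximum-weight closure problem, which reduces to a minimum cut [6]. Apply Theorem 2. ∎

### 5.2 Exclusion constraints

**Corollary 4.** *The threshold of the semantic loss is at most $2$ for `Hex` and for 2-CNF. For fixed $k\ge2$, it is at most $k$ for conjunctions of negative clauses with at most $k$ literals. Under (U), these bounds are equalities.*

*Proof.* Up to a known nonnegative constant, $M$ is the minimum weight of the variables that take their less likely value. For 2-CNF, after complementing some variables, this is minimum-weight 2-satisfiability, which has a 2-approximation [7]. For negative clauses it is weighted hitting set with sets of size at most $k$, which has a $k$-approximation [8].

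Conversely, take one negative clause for each edge of a $k$-uniform hypergraph on $n$ vertices, and set $p_v(1)=2^n/(2^n+1)$. If $\tau$ is the minimum size of a vertex cover, then $M=\tau n\log2+n\log(1+2^{-n})$. Under the Unique Games Conjecture, approximating $\tau$ within any constant below $k$ is NP-hard [9]. For $k=2$ the theory is in `Hex`. Apply Theorem 2. ∎

### 5.3 Soft constraints

**Corollary 5.** *For the cost function $J\cdot\mathbf 1[y_u\ne y_v]$ with fixed rational $J>0$, the threshold of the loss is $1$ when $d=2$ and at most $2$ for every $d$. For soft clauses with at most two literals and a fixed violation cost, the loss has an $O(\sqrt{\log s})$-estimator.*

*Proof.* The three `MPE` problems are minimum cut, uniform metric labeling and minimum 2-CNF deletion. The second has a 2-approximation [10] and the third an $O(\sqrt{\log s})$-approximation [11]. Apply Theorem 2. ∎

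The first two cases are the ferromagnetic Ising and Potts models with arbitrary external fields.

## 6 Proofs

This section proves Theorem 1. We take $\varepsilon\le1/2$ rational and rescale it at the end. Put $C=16kd$.

### 6.1 Three lemmas

Let $y$ be a state of finite energy. Write $e_v(b;y)$ for the total cost of the constraints containing $v$ after $y_v$ is replaced by $b$. Define
$$
\psi^p_v(y)=-\log\sum_bp_v(b)e^{-e_v(b;y)},\qquad\Psi^p(y)=\sum_v\psi^p_v(y).
$$
These quantities are finite and nonnegative, and
$$
\sum_bp_v(b)\big(1-e^{-e_v(b;y)}\big)=1-e^{-\psi^p_v(y)}\le\psi^p_v(y).\tag{1}
$$
The next lemma is the only place in this section where bounded arity is used.

**Lemma 6.** *For every positive product distribution $p$ and every $\nu$ supported on states of finite energy, $\mathbb E_\nu\Psi^p\le C\,F_p(\nu)$.*

*Proof.* Order the variables by independent uniform times in $[0,1]$. Let $e_v^<(b;y)$ be the part of $e_v(b;y)$ due to constraints whose other variables all precede $v$. Then $f(y)=\sum_ve_v^<(y_v;y)$. The chain rule and the one-variable Gibbs principle give
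$$
F_p(\nu)\ge\sum_v\mathbb E\Big[-\log\sum_bp_v(b)e^{-e_v^<(b;y)}\Big],
$$
where every bracket is nonnegative.

Fix $y$ and $v$. Condition on the time of $v$ being at least $1-1/(4kd)$. Each constraint containing $v$ is then omitted from $e_v^<$ with probability at most $1/(4d)$. Hence, for each $b$, the inequality $e_v^<(b;y)\ge e_v(b;y)/2$ fails with probability at most $1/(2d)$. This follows from Markov's inequality when $e_v(b;y)$ is finite, and by considering one constraint of infinite cost otherwise.

So with conditional probability at least $1/2$, the inequality holds for all $b$. The bracket is then at least $\psi_v^p(y)/2$, by Jensen's inequality. Its expectation over the order is therefore at least $\psi_v^p(y)/(16kd)$. ∎

For a distribution $q$ on $D$, let $A_q=\arg\min_b g_b/q(b)$. In the next lemma, the default $a=A_p$ and the regrets $c$ are defined from a positive distribution $p$ on $D$.

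**Lemma 7.**

*(a) $A_q$ has law $q$, and $\mathbb E\,c(A_q)=\mathrm{KL}(q\|p)$.*

*(b) Every random value $z$ with law $q$, however it depends on $g$, satisfies $\mathbb E\,c(z)\ge\mathrm{KL}(q\|p)$.*

*(c) For every $b$,*
$$\Pr\big(A_q\ne a,\ b\in\{a,A_q\}\big)\le|q(b)-p(b)|+p(b)\|q-p\|_1.$$
*In particular, $\Pr(A_q\ne a)\le\|q-p\|_1$.*

*(d) For $b'\ne b$, $\ \mathbb E\big[e^{-(1+\varepsilon)c(b)}\mathbf 1[a=b']\big]\le p(b')p(b)/\varepsilon$.*

*Proof.* The minimum of the numbers $g_b/q(b)$ is exponential with mean one. It is independent of the minimizer, which has law $q$. Moreover,
$$
\log\frac{g_z}{p(z)}\ge\log\min_b\frac{g_b}{q(b)}+\log\frac{q(z)}{p(z)},
$$
with equality for $z=A_q$. Taking expectations gives (a) and (b).

For (c), integrating over $g_b$ shows that, when $q(b)>0$,
$$
\Pr(a=A_q=b)=\Big(\sum_{b'}\max\Big\{\frac{p(b')}{p(b)},\frac{q(b')}{q(b)}\Big\}\Big)^{-1}\ge\frac{\min\{p(b),q(b)\}}{1+\|q-p\|_1/2}.
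$$
The lower bound is trivial when $q(b)=0$. Subtracting twice this bound from $p(b)+q(b)$ gives the first claim. Summing over $b$ gives the second.

For (d), condition on $a=b'$ and on the minimum $\tau=g_a/p(a)$. The excess $g_b/p(b)-\tau$ is exponential with rate $p(b)$, so its density is at most $p(b)$. Finally, $\int_0^\infty(\tau/(\tau+x))^{1+\varepsilon}dx=\tau/\varepsilon$ and $\mathbb E\tau=1$. ∎

**Lemma 8.** *For every $\sigma\in(0,1/2]$ there is an integer $m$, depending only on $\varepsilon$ and $\sigma$, such that*
$$L(\kappa,p)\le\mathbb E\,L(\kappa,\hat p)\le(1+\varepsilon)L(\kappa,p).$$

*Proof.* We have $\mathbb E\,\hat p(y)=p(y)$, so the first inequality follows from Jensen's inequality. For the second, put $s=1/(1+\varepsilon)$. We prove that every $w:D^n\to[0,\infty)$ satisfies
$$
\mathbb E\log\mathbb E_{\hat p}w\ \ge\ \tfrac1s\log\mathbb E_pw^s.\tag{2}
$$
The claim then follows by taking $w=e^{-f}$, since $w^s\ge w$.

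First let $n=1$. We may assume $w\ne0$ and scale so that $\mathbb E_pw^s=1$, which implies $\mathbb E_pw\ge1$. Define
$$K=\sigma^{-1/(1-s)},\qquad \bar w=\min\{w,K\},\qquad\chi=\tfrac12(1-s)K^{s-2},\qquad J=\mathbb E_p(\bar w-1)^2\le K^2 .$$
Concavity of $x^s$ above $K$ and Taylor's formula on $[0,K]$ give
$$w^s\le1+s(\bar w-1)-s\chi(\bar w-1)^2+s\sigma(w-\bar w).$$
Taking expectations yields $\sigma\mathbb E_pw+(1-\sigma)\mathbb E_p\bar w\ge1+\chi J$.

Let $Z$ be $\sigma\mathbb E_pw$ plus $(1-\sigma)$ times the empirical mean of $\bar w$. Then $\sigma\le Z\le\mathbb E_{\hat p}w$, $\ \mathbb EZ\ge1+\chi J$ and $\operatorname{Var}Z\le J/m$. The second derivative of $\log$ is at least $-\sigma^{-2}$ on $[\sigma,\infty)$, so
$$
\mathbb E\log Z\ge\log(1+\chi J)-\frac J{2\sigma^2m}\ge J\Big(\frac\chi{1+\chi K^2}-\frac1{2\sigma^2m}\Big).
$$
This is nonnegative once $m\ge(1+\chi K^2)/(2\sigma^2\chi)$, which proves (2) for $n=1$.

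For general $n$, let $w_b$ be the mean of $w(b,\cdot)$ under $\hat p_2,\dots,\hat p_n$. The case $n=1$, convexity of log-sum-exp, and induction give, in turn,
$$
\mathbb E\log\mathbb E_{\hat p}w\ge\tfrac1s\mathbb E\log\sum_bp_1(b)w_b^s\ge\tfrac1s\log\sum_bp_1(b)e^{s\mathbb E\log w_b}\ge\tfrac1s\log\mathbb E_pw^s.\qquad∎
$$

### 6.2 Parameters and a good strategy

Choose the parameters in the following order.

1. Set $\beta=\varepsilon$, $\ \alpha=\varepsilon/C$, $\ \delta=\varepsilon^2/(2C)$ and $\Lambda=\lceil1+1/\varepsilon+\log(1/\delta)\rceil$.
2. Choose a rational $\sigma\in(0,1/2]$ with $\Lambda C\big(3\sigma+1/\log(1+1/\sigma)\big)\le\varepsilon$.
3. Take $m$ from Lemma 8 and set $\theta=1/(2m)$.
4. Set $\zeta=\alpha\theta/4$, $\ h=\zeta\theta$ and $\eta=(\alpha h/20)^2$.
5. Choose $T$ with $\Lambda C(1-\beta\eta)^T\le\varepsilon$.

Common values have $\hat p_v(b)\ge\theta$. Rare values have $\hat p_v(b)=\sigma p_v(b)$.

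**Proposition 9.** $\ \mathbb E\,G(\hat p)\le(1+7\varepsilon)\,\mathbb E\,L(\kappa,\hat p)$.

*Proof.* Fix $\hat p$ and let $\mu$ be its Gibbs distribution. In each round, the player goes through the offered variables in a fixed order. For $v$, the player proposes $A_q$, where $q$ is the law of $y_v$ under $\mu$ given the committed values and the earlier proposals of this round.

Condition on which variables are offered and committed in every round. By Lemma 7(a), the committed values and current proposals are always distributed as a marginal of $\mu$. So the strategy is legal, and the final state has law $\mu$.

*Regrets.* For a set $U$ of variables not containing $v$, let
$$I_v(U)=\mathbb E_\mu\,\mathrm{KL}\big(\mu(y_v=\cdot\mid y_U)\,\|\,\hat p_v\big).$$
By convexity, this is nondecreasing in $U$. Let $U_s$ contain each variable independently with probability $s$, and put $I(s)=\sum_v\mathbb E\,I_v(U_s\setminus\{v\})$. The function $I$ is nonnegative and nondecreasing. The chain rule, applied in a uniformly random order, gives
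$$\mathbb E\,\mathrm{KL}(\mu_{U_s}\|\hat p_{U_s})=\int_0^sI .$$

Put $s_t=1-(1-\beta\eta)^t$. A variable is committed in round $t\le T$ with probability $s_t-s_{t-1}$. Independently, each other variable is already committed or currently offered with probability $s_{t-1}+\beta(1-s_{t-1})$. By Lemma 7(a), the expected regret paid in round $t$ is therefore at most
$$(s_t-s_{t-1})\,I\big(s_{t-1}+\beta(1-s_{t-1})\big).$$
By the chain rule, the last round contributes $\int_{s_T}^1I$. The total is at most
$$
\int_0^1I\big(s+\beta(1-s)\big)\,ds\le\frac{\mathrm{KL}(\mu\|\hat p)}{1-\beta}.
$$
Regrets and energy together thus have expectation at most $(1+2\varepsilon)L(\kappa,\hat p)$.

*Surcharges.* Write $\hat\psi=\psi_v^{\hat p}(y)$. Under $\mu$, the law of $y_v$ given all other variables is
$$q^y(b)=\hat p_v(b)\,e^{\hat\psi-e_v(b;y)}.$$
By (1), $\|q^y-\hat p_v\|_1\le2\hat\psi$. Separating negative and positive differences gives
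$$
\sum_{b\text{ rare}}|q^y(b)-\hat p_v(b)|\le\sigma\psi_v^p(y)+\min\{1,\sigma(e^{\hat\psi}-1)\}\le\sigma\psi_v^p(y)+\frac{\hat\psi}{\log(1+1/\sigma)} .
$$
The last step uses convexity of the exponential.

Every law $q$ used by the player is a conditional average of the laws $q^y$, and the bounds of Lemma 7(c) are convex in $q$. A variable reaches the last round with probability $(1-\beta\eta)^T$. The expected total of the surcharges $\alpha$ and $\Lambda$ is therefore at most
$$
\Big(2\alpha+2\Lambda(1-\beta\eta)^T+2\Lambda\sigma+\frac\Lambda{\log(1+1/\sigma)}\Big)\mathbb E_\mu\Psi^{\hat p}+\Lambda\sigma\,\mathbb E_\mu\Psi^p .
$$

Lemma 6 gives $\mathbb E_\mu\Psi^{\hat p}\le CL(\kappa,\hat p)$. For the last term, let $\bar\mu$ be the average of $\mu$ over $\hat p$. Lemma 6 and joint convexity of relative entropy give
$$\mathbb E_{\bar\mu}\Psi^p\le CF_p(\bar\mu)\le C\,\mathbb EL(\kappa,\hat p).$$
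By the choice of parameters, the surcharges average to at most $5\varepsilon\,\mathbb EL(\kappa,\hat p)$. ∎

### 6.3 No strategy does much better

**Proposition 10.** *For every outcome $\hat p$ of the resampling, $G(\hat p)\ge(1-2\varepsilon)L(\kappa,\hat p)$.*

In this subsection we fix $\hat p$, write it as $p$, and fix a strategy. We will turn the final state of the game into a random state whose law $\nu$ has small $F_p(\nu)$. The entropy of $\nu$ is bounded from below using one likelihood ratio for each variable.

The **noise** of a variable consists of an offer bit, a vector $g$ and a commit bit for every round. All of these are independent. Let $\mathcal F_{t-1}$ be generated by all the noise of the rounds before $t$.

**Likelihood ratios.** Fix a variable and omit its index. Let $O_t$ indicate that it is free and offered in round $t$. In that case, let $a_t$ be its default. Let $z_t$ be the proposal if that is a mild change, and $a_t$ otherwise. Let $\tau$ be the round in which the variable is committed, and put $z=z_\tau$ and $a=a_\tau$.

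Write $\mathbf e_b$ for the point mass at $b$. For $t\le T$, define
$$
\begin{aligned}
r_t&=\mathrm{Law}(z_t\mid\mathcal F_{t-1},O_t=1),\\
u_t&=(1-\zeta)\,\mathrm{Law}(z_t\mid\mathcal F_{t-1},O_t=1,g_t)+\zeta\,\mathbf e_{a_t},\\
\bar u_t&=(1-\zeta)r_t+\zeta p,
\end{aligned}
$$
where $g_t$ is the variable's own vector. For every past, $\bar u_t$ is the average of $u_t$ over $g_t$. Also, $\bar u_t(b)\ge h$ for common $b$.

For $b\in D$, define $\ell(b)$ as a product over the rounds with $O_t=1$. A round $t\le T$, with commit bit $k_t$, contributes the two factors
$$
\frac{(1-\eta)\bar u_t(b)+\eta u_t(b)}{\bar u_t(b)}
\qquad\text{and}\qquad
\frac{k_t\mathbf 1[z_t=b]+(1-k_t)\bar u_t(b)}{(1-\eta)\bar u_t(b)+\eta\mathbf 1[z_t=b]} .
$$
Round $T+1$ contributes $\mathbf 1[a_{T+1}=b]/p(b)$.

Given the past, the first factor depends only on the variable's own offer bit and vector, and it has mean one. The same holds for the factor of round $T+1$. Given also all offers and vectors of the round, the second factor depends only on the variable's own commit bit, and it has mean one.

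At each step, the factors of different variables are thus conditionally independent with mean one. This remains true if the entire noise of some other variables is fixed in advance. Hence, for every fixed state $x$ and fixed set $B$ of variables,
$$
\mathbb E\Big[\prod_{v\notin B}\ell_v(x_v)\ \Big|\ \text{noise of the variables in }B\Big]=1.\tag{3}
$$

Put $X=p(z)\ell(z)$. Then $\mathbb EX\le\sum_bp(b)\mathbb E\ell(b)=1$. With the convention $\bar u_{T+1}=p$, multiplying the factors gives
$$
X=\frac{p(z)}{\bar u_\tau(z)}\prod_{t\le T:\,O_t=1}\omega_t(z),\qquad
\omega_t(b)=\frac{(1-\eta)\bar u_t(b)+\eta u_t(b)}{(1-\eta)\bar u_t(b)+\eta\mathbf 1[z_t=b]}.\tag{4}
$$

**Lemma 11.** *Let $\Delta=-\mathbb E\log X$ and $\pi=\Pr(z\ne a)$. Then $\Delta\le\mathbb E\,c(z)+\alpha\pi$, where $c$ is the regret in round $\tau$. The right-hand side is the expected price paid for mild changes of this variable.*

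*Proof.* Given $\mathcal F_{t-1}$ and $\tau=t\le T$, the value $z$ has law $r_t$, and $g_t$ has its original law. Nonnegativity of $\mathrm{KL}(r_t\|\bar u_t)$ and Lemma 7(b) give
$$\sum_br_t(b)\log\frac{\bar u_t(b)}{p(b)}\le\mathrm{KL}(r_t\|p)\le\mathbb E[c(z)\mid\mathcal F_{t-1},\tau=t].$$
So the first factor in (4) contributes at most $\mathbb E\,c(z)$ to $\Delta$.

It remains to bound $-\mathbb E\sum_tO_t\log\omega_t(z)$. All sums over $t$ below run from $1$ to $T$. Let $J_t=\mathbf 1[z_t\ne a_t]$ and $w_t=\mathbf e_{z_t}-u_t$. Mild changes involve only common values, so $w_t$ vanishes on rare values. Also,
$$\|w_t\|_1\le2J_t+2\Pr(J_t=1\mid\mathcal F_{t-1},O_t=1,g_t).$$
Each offer is committed independently with probability $\eta$, so
$$
\mathbb E\sum_tO_tJ_t=\frac\pi\eta,\qquad\mathbb E\sum_tO_t\|w_t\|_1\le\frac{4\pi}\eta.\tag{5}
$$

Using $\log(1+x)\le x$, we get for every $b$
$$
-\log\omega_t(b)\le\frac{\eta w_t(b)}{(1-\eta)\bar u_t(b)+\eta u_t(b)}\le\eta\frac{w_t(b)}{\bar u_t(b)}+\frac{2\eta^2}{h^2}|w_t(b)| .
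$$
By (5), the last term contributes at most $8\eta\pi/h^2$ in total.

In the linear term, split $w_t$ into its conditional mean
$$\bar w_t=\mathbb E[w_t\mid\mathcal F_{t-1},O_t=1]=\zeta(r_t-p)$$
and a centered part. If $\bar w_t(b)>0$, then $b$ is common and $\bar u_t(b)\ge p(b)\ge\theta$. In addition, $r_t(b)-p(b)\le\Pr(J_t=1\mid\mathcal F_{t-1},O_t=1)$. By (5), the conditional means contribute at most $\zeta\pi/\theta$.

The centered parts contribute $\eta\,\mathbb ES(z)$, where
$$S(b)=\sum_tO_t\,\frac{w_t(b)-\bar w_t(b)}{\bar u_t(b)} .$$
The vector $S$ is a sum of martingale differences. Since $|w_t(b)|\le1$, (5) gives $\mathbb E\|S\|_2^2\le4\pi/(\eta h^2)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[S(z)-S(a)]\le\sqrt{2\pi\,\mathbb E\|S\|_2^2}\le\frac{3\pi}{h\sqrt\eta}.
$$

To bound $\mathbb ES(a)$, condition on the past and on all offers and vectors of round $t$, with $O_t=1$. The final default $a$ then has law $\eta\mathbf e_{a_t}+(1-\eta)p$. The part $(1-\eta)p$ contributes zero in expectation, because the increments of $S$ are centered. Hence
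$$
\mathbb ES(a)\le\frac\eta h\,\mathbb E\sum_tO_t\|w_t-\bar w_t\|_1\le\frac{8\pi}h .
$$

Adding the contributions and using the choice of $\zeta$ and $\eta$,
$$
\Delta-\mathbb E\,c(z)\le\pi\Big(\frac\zeta\theta+\frac{3\sqrt\eta}h+\frac{8\eta}h+\frac{8\eta}{h^2}\Big)\le\alpha\pi.\qquad∎
$$

*Proof of Proposition 10.* Let $y$ be the final state and let $z=(z_v)_v$. These two states differ exactly at the harsh changes, where $z_v=a_v$.

We first undo the harsh changes that are of little use. Among the states $x$ with $x_v\in\{y_v,z_v\}$ for all $v$, choose one that minimizes
$$f(x)+|\{v:x_v\ne z_v\}|,$$
breaking ties by a fixed rule. Call it $x^*$, let $\nu$ be its law, and put $B=\{v:x_v^*\ne z_v\}$. Comparing $x^*$ with $y$, and with the state obtained by resetting one variable of $B$, gives
$$
f(x^*)\le f(y)+\#\{\text{harsh changes}\},\qquad e_v(a_v;x^*)\ge1\quad\text{for }v\in B.\tag{6}
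$$

For every fixed state $x$ of finite energy, define
$$
\ell'_v(x)=\frac{\delta\,e^{-(1+\varepsilon)c_v(x_v)}}{p_v(x_v)}\,\mathbf 1\big[a_v\ne x_v,\ e_v(a_v;x)\ge1\big],
$$
where $a_v$ and $c_v$ come from the round in which $v$ is committed. This depends only on the noise of $v$. By Lemma 7(d) and (1),
$$
\mathbb E\ell'_v(x)\le\frac\delta\varepsilon\,p_v\{b:e_v(b;x)\ge1\}\le\frac{2\delta}\varepsilon\psi_v^p(x)=\frac\varepsilon C\psi_v^p(x).
$$

Let $Q(x)=\prod_v\big(\ell_v(x_v)+\ell'_v(x)\big)$. Expanding the product and applying (3) gives
$$\mathbb EQ(x)=\prod_v\big(1+\mathbb E\ell'_v(x)\big)\le e^{\varepsilon\Psi^p(x)/C}.$$
Bounding the term indexed by $x^*$ by the sum over all $x$, we obtain
$$
\mathbb E\big[\nu(x^*)Q(x^*)e^{-\varepsilon\Psi^p(x^*)/C}\big]\le\sum_x\nu(x)=1 .
$$
Jensen's inequality and Lemma 6 now give
$$
\mathrm{KL}(\nu\|p)\le-\mathbb E\log\big(p(x^*)Q(x^*)\big)+\varepsilon F_p(\nu).
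$$

In $Q(x^*)$, keep only $\ell'_v$ for $v\in B$ and only $\ell_v$ for $v\notin B$. By (6), the indicator in $\ell'_v(x^*)$ equals one on $B$. Thus
$$
-\log\big(p(x^*)Q(x^*)\big)\le-\sum_{v\notin B}\log X_v+\sum_{v\in B}\big((1+\varepsilon)c_v(y_v)+\log(1/\delta)\big).
$$

For all $X>0$, we have $X-1-\log X\ge0$ and
$$\log X\le1/\varepsilon+\varepsilon(X-1-\log X).$$
The second inequality is checked at the extremal point $X=1+1/\varepsilon$. Since $\mathbb EX_v\le1$, it follows that
$$
-\mathbb E\big[\mathbf 1[v\notin B]\log X_v\big]=\Delta_v+\mathbb E\big[\mathbf 1[v\in B]\log X_v\big]\le(1+\varepsilon)\Delta_v+\frac{\Pr(v\in B)}\varepsilon .
$$

Every variable of $B$ is a harsh change. Adding the energy bound in (6) and recalling the definition of $\Lambda$, we get
$$
(1-\varepsilon)F_p(\nu)\le\mathbb Ef(y)+(1+\varepsilon)\sum_v\Delta_v+\mathbb E\sum_{v\text{ harsh}}\big((1+\varepsilon)c_v(y_v)+\Lambda\big).
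$$
By Lemma 11, the right-hand side is at most $1+\varepsilon$ times the expected cost of the strategy. The proposition follows from $F_p(\nu)\ge L(\kappa,p)$ and $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. ∎

### 6.4 From the game to one MPE instance

We return to the original $p$ and write $L=L(\kappa,p)$. Lemma 8 and Propositions 9 and 10 give
$$
(1-2\varepsilon)L\le\mathbb E\,G(\hat p)\le(1+12\varepsilon)L.\tag{7}
$$

**Sampling error.** Let $f_{\max}$ be the number of constraints times the largest finite cost in $\Gamma$. Let $p_{\min}$ be the smallest input probability, and let $c_d$ be the $L^2$ norm of $\max_{b,b'}\log(g_b/g_{b'})$. Define
$$B_0=f_{\max}+n(T+1)\big(\Lambda+\log(1/(\sigma p_{\min}))+c_d\big).$$
This is polynomial in the input size. Replacing every price by its maximum over $D$ bounds the average cost of any admissible assignment of a subtree. That bound does not depend on the assignment and has $L^2$ norm at most $B_0$.

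Fix $\hat p$ and committed values $s$ that extend to a state of finite energy. Let $G_t(s)$ be the optimal expected remaining cost at the start of round $t$. Let $Y_t(s)$ be the corresponding optimum in a random subtree. At the last level, $\mathbb EY_{T+1}(s)=G_{T+1}(s)$. For $t\le T$,
$$Y_t(s)=\min_x\frac1N\sum_{j=1}^NZ_j(x).$$
Here $x$ ranges over at most $d^n$ legal proposals, and $Z_j(x)$ is the price committed in child $j$ plus the optimum of its subtree.

Condition on the offers and vectors of the node. For each $x$, the variables $Z_j(x)$ are then independent, identically distributed and nonnegative. Their second moments are bounded by some $B_1^2$ that does not depend on $x$, with $\mathbb EB_1^2\le B_0^2$. Every nonnegative $Z$ satisfies
$$\mathbb Ee^{\lambda(\mathbb EZ-Z)}\le e^{\lambda^2\mathbb EZ^2/2}\qquad(\lambda\ge0).$$
The exponential-moment bound for a maximum therefore gives, under the same conditioning,
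$$
\mathbb E\max_x\Big(\mathbb EZ_1(x)-\frac1N\sum_jZ_j(x)\Big)\le B_1\sqrt{\frac{2n\log d}N}.
$$
In the other direction, the expectation of a minimum is at most the minimum of the expectations. Backward induction yields
$$
G_t(s)-(T+1-t)B_0\sqrt{2n\log d/N}\ \le\ \mathbb EY_t(s)\ \le\ G_t(s).
$$

The value $\mathrm{OPT}$ is the average of $N$ independent tree optima, each with second moment at most $B_0^2$. By Chebyshev's inequality, with probability at least $0.99$,
$$
|\mathrm{OPT}-\mathbb EG(\hat p)|\le\frac{B_0\big(T\sqrt{2n\log d}+10\big)}{\sqrt N}\le\varepsilon\tag{8}
$$
for a polynomially large $N\ge2$. The forest has $N^{T+1}$ leaves and at most $2N^{T+1}$ nodes. Since $T$ is a constant, its size is polynomial.

**Encoding.** Set
$$R=\lceil2(n\log(2d)+f_{\max})/\varepsilon\rceil,\qquad W=RN^{T+1}.$$
Let $\tilde\kappa$ contain one copy of $\kappa$ at each internal node and $R$ copies at each leaf. Placing the same finite-energy state at every node shows that $\tilde\kappa$ is satisfiable.

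For a variable $\xi$ of $\tilde\kappa$, let $U_\xi(b)$ be the price of the value $b$, summed over the leaves whose copy contains $\xi$. This function is nonnegative and has a zero. Choose nonnegative integers $j_\xi(b)$ within $1$ of $RU_\xi(b)/\log2$, at least one of them zero, and set $\tilde p_\xi(b)\propto2^{-j_\xi(b)}$. Then
$$|-\log\tilde p_\xi(b)-RU_\xi(b)|\le\log(2d).$$
The internal copies enforce admissibility and add at most $f_{\max}$ each. Hence
$$
|M(\tilde\kappa,\tilde p)-W\cdot\mathrm{OPT}|\le2N^{T+1}\big(n\log(2d)+f_{\max}\big)\le\varepsilon W.\tag{9}
$$

Each exponential variable is generated as the negative logarithm of a uniform variable. With probability at least $0.99$, all these uniform variables are at inverse-polynomial distance from $0$ and $1$, and all defaults are determined by polynomially many of their bits. In that event the integers $j_\xi(b)$ are polynomially bounded and computable in polynomial time. Otherwise the algorithm returns its input with $W=1$.

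By (7), (8) and (9), with probability at least $0.98$,
$$\left|\frac{M(\tilde\kappa,\tilde p)}W-L\right|\le12\varepsilon L+2\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/12$ proves Theorem 1. ∎

## 7 Related work

**Counting through optimization.** The closest earlier result is the formula of Hazan and Jaakkola [4], which expresses a log-partition function through $n$ alternating expectations and maximizations with Gumbel noise. Our regrets are those of their formula. They also derive a one-sided bound from perturbed `MPE` calls, and Barvinok and Samorodnitsky [12] obtain counting estimates from random weights. Hazan, Maji and Jaakkola [13] replicate variables to obtain lower bounds. Hashing methods [14] approximate the partition function itself, but they add parity constraints and so leave the language. Theorem 1 stays in the language and reaches any fixed relative accuracy on the loss.

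**Variational methods.** Risteski [15] and Jain, Koehler and Risteski [16] use convex hierarchies and rounding to approximate free energies under density or spectral assumptions. For attractive models, the Bethe approximation is a lower bound on the partition function [17] and can be approximated efficiently [18]. Our reduction makes no assumption on the constraint graph and treats the optimization algorithm as a black box.

**Hierarchies and #BIS.** Approximately counting the valid states of a hierarchy is equivalent to approximately counting independent sets in bipartite graphs (#BIS) [19]. Liu and Yin [20] recently gave an $\exp(\tilde O(n^{1/3}))$-time approximation algorithm for #BIS, derived from a result on log-supermodular weights. Their guarantee concerns the count itself. Corollary 3 gives a weaker guarantee in polynomial time. Theorem 2 also covers languages that are not log-supermodular, including those with NP-hard `MPE`.

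**Proof techniques.** The view of relative entropy as a control cost goes back to Boué and Dupuis [21]; see also Lehec [22]. Parts (a) to (c) of Lemma 7 are standard properties of exponential races, and the collision formula appears in [23]. Inequality (2) is of reverse hypercontractive type and is tensorized in the usual way [24]. Section 6.4 is a sample average approximation for a multistage program [25]. The reduction from $M$ to $L$ is the usual zero-temperature limit. To our knowledge, the game with discarded proposals and its analysis in Section 6.3 are new.

## 8 Conclusion

Over every finite constraint language, the semantic loss and the MPE cost have the same randomized approximation threshold. Any improved ratio for `MPE` on such a language is therefore an improved ratio for the loss, and every inapproximability result transfers as well.

The result has limits. The number of rounds, and hence the exponent of the running time, is $\exp(\mathrm{poly}(1/\varepsilon))$, so the construction is not a practical training method. We estimate the value of the loss and prove nothing about its gradient. We do not obtain a fully polynomial scheme for `PQE` on hierarchies. The proof also needs bounded arity and closure under gluing, so it does not apply to structural languages such as simple paths. Reducing the number of rounds and extracting useful gradients from the unrolled instance are the natural next questions.
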